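# When is the eigenvalue approximation for Gaussian process learning curves on graphs exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard prediction for the learning curve of Gaussian process regression uses only the eigenvalues of the kernel. On sparse graphs it shows clear deviations from the true curve. We ask which input graphs make it exact as the lengthscale of a random walk kernel grows, and we study this question on infinite Cayley graphs, which include the local limit of random regular graphs. We prove that the only possible obstruction is a *trap*: a subgroup, locally of polynomial growth, on which the random walk has a bound state. Without a trap, the error of the prediction tends to zero uniformly in the density of examples and the noise level. When all traps are finitely generated and undistorted we obtain a necessary and sufficient condition. On amenable groups the prediction becomes exact if and only if the volume growth is faster than polynomial. On random regular graphs and non-elementary hyperbolic groups it always becomes exact, and the true learning curves converge to one universal master curve. On two randomly superposed $d$-dimensional lattices it becomes exact if and only if $d\le4$. The proof extracts an approximate group from any failure of the prediction.

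## 1. Introduction

The *learning curve* of an inference method is its average prediction error as a function of the number $N$ of training examples. For regression with a Gaussian process (GP) prior, this is the disorder average of a resolvent, and it can rarely be computed [1]. Sollich [2, 3] proposed to approximate it by the solution of

$$\hat\epsilon=\sum_\alpha\Big(\lambda_\alpha^{-1}+\frac{N}{\sigma^2+\hat\epsilon}\Big)^{-1},\tag{1}$$

where the $\lambda_\alpha$ are the kernel eigenvalues and $\sigma^2$ is the noise variance. We call (1) the *eigenvalue approximation*. It also arises from a variational replica calculation [4]. With its extension to mismatched models [5], it underlies much of the current theory of kernel regression and wide neural networks [6].

Equation (1) is known to become exact when the noise grows in proportion to $N$ [7]. It is also accurate when the eigenfunctions obey suitable concentration inequalities [8, 9], a hypothesis usually verified by sending the input dimension to infinity. In low dimension it can be visibly wrong [3, 10]. These results leave open what property of a fixed input space decides whether (1) is correct.

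Graphs are a natural setting for this question, because they need not have any finite dimension. Urry and Sollich [11] studied the $p$-step random walk kernel [12] on sparse random graphs. They found that (1) misses the middle of the learning curve, and replaced it by a distributional equation for $(2p+1)\times(2p+1)$ matrices, which they solved numerically. They later derived the large-$p$ scaling form of (1) on random regular graphs [13]. To our knowledge it has not been proved that the true learning curve follows this form.

Our aim is to determine when (1) becomes exact for $p\to\infty$. We work on Cayley graphs, where all vertices are equivalent and the global and local normalisations of [11] coincide. We show that any persistent error in (1) forces the kernel to concentrate on an approximate group. The theorem of Breuillard, Green and Tao [14] then supplies a virtually nilpotent subgroup, and we show that the random walk must be bound to a limit of such subgroups. Conversely, a bound state on an undistorted subgroup destroys (1) if it controls the return probability. For amenable groups the result is a dichotomy in terms of volume growth. For non-amenable groups growth is not enough, and an anomaly in return probabilities found by Cartwright [15] becomes a transition in the validity of (1).

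Section 2 defines the learning curve and states the main theorem, which is proved in section 3. Section 4 applies it to three classes of graphs, and section 5 lists what remains open. Some technical steps are collected in the appendix.

## 2. Learning curves

Let $\Gamma$ be an infinite group with identity $e$ and a finite symmetric generating set $S\not\ni e$. Its Cayley graph joins $x$ to $xg$ for $g\in S$. We write $|x|$ for the distance from $e$, and $B_R=\{x:|x|\le R\}$.

A bounded real operator $X$ on $\ell^2(\Gamma)$ is *invariant* if $X_{gx,gy}=X_{xy}$ for all $g$. We then put $X(x)=X_{ex}$ and $\tau(X)=X(e)$. For uniformly bounded operators that depend covariantly on i.i.d. vertex labels we put $\tau(X)=\mathbb E X_{ee}$. Translation invariance gives the mass transport identity $\mathbb E\sum_xF(e,x)=\mathbb E\sum_xF(x,e)$ for covariant $F$. Hence $\tau$ is a trace, and $\tau(XY)\ge0$ when $X,Y\succeq0$. The letters $c$ and $K$ denote positive constants that may change from line to line.

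Let $L$ be the normalised Laplacian and fix $a\ge2$. Then $P=1-a^{-1}L\succeq0$ is the transition operator of a lazy random walk $(X_n)$ started at $e$. Put

$$\rho=\|P\|,\qquad Q=P/\rho,\qquad u_p=Q^p(e),\qquad C_p=Q^p/u_p.\tag{2}$$

Here $C_p$ is the random walk kernel with unit prior variance. A non-zero invariant projection has positive trace, so $\tau(1_{Q\ge q})>0$ for all $q<1$, and $u_p^{1/p}\to1$.

More generally, let the target be a centred GP with any invariant covariance $C$ such that $C(e)=1$. Suppose that vertex $x$ is observed with precision $\Omega_x\ge0$. The posterior covariance $G[\Omega]$ is the error of the best linear predictor:

$$\langle\phi,G[\Omega]\phi\rangle=\inf_h\Big\{\langle\phi-h,C(\phi-h)\rangle+\sum_xh_x^2/\Omega_x\Big\}.\tag{3}$$

The infimum is over finitely supported $h$ that vanish where $\Omega$ does. Thus $G[\Omega]$ decreases with $\Omega$. For bounded $\Omega$ it equals $C^{1/2}(1+C^{1/2}\Omega C^{1/2})^{-1}C^{1/2}$.

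As in [11], student and teacher are matched, and the numbers $\gamma_x$ of examples at the vertices are independent Poisson variables with mean $\nu$. For noise variance $\sigma^2>0$ the learning curve is

$$\epsilon(\nu)=\tau\big(G[\gamma/\sigma^2]\big).\tag{4}$$

This is also the limiting learning curve of finite graphs with $V\to\infty$ vertices and $N/V\to\nu$ that converge locally to the Cayley graph (appendix A.1). In this limit (1) reads

$$\hat\epsilon=\tau\Big(\frac{C}{1+wC}\Big),\qquad w=\frac\nu s,\qquad s=\sigma^2+\hat\epsilon.\tag{5}$$

We will make constant use of the *equivalent kernel*

$$H=\frac{wC}{1+wC},\qquad 0\preceq H\preceq1,\qquad H(e)=w\hat\epsilon.\tag{6}$$

Equation (5) says that $\nu=w\sigma^2+H(e)$. The right side increases strictly from $0$ to $\infty$ with $w$, so (5) has a unique solution. For $C=C_p$ we write $\epsilon_p$ and $\hat\epsilon_p$, and we measure the error of the approximation by

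$$\Delta_p=\sup_{\nu>0,\ \sigma>0}|\epsilon_p(\nu)-\hat\epsilon_p(\nu)|.$$

Recall that a group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. If it is also finitely generated, its balls have volume $\asymp R^D$ for an integer $D$, its *dimension* [16]. A finitely generated subgroup is *undistorted* if its own word metric is comparable to that of $\Gamma$.

**Definition.** A subgroup $T\le\Gamma$ is a *trap* if all its finitely generated subgroups are virtually nilpotent and

$$\inf_n\ \rho^{-n}\,\mathbb P(X_n\in T)>0.$$

A finitely generated trap of dimension $D$ is *dominant* if $\liminf_p p^{D/2}u_p<\infty$.

**Theorem 1.** *The following hold for every infinite Cayley graph and every $a\ge2$.*

*(i) Suppose that there is no trap or, more generally, that all traps are finitely generated and none is dominant. Then $\Delta_p\to0$. Moreover, for each $\sigma_0>0$, $\epsilon_p/\hat\epsilon_p\to1$ uniformly in $\nu>0$ and $\sigma\ge\sigma_0$.*

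*(ii) Suppose that there is a finitely generated undistorted trap of dimension $D$. Then along any sequence $p\to\infty$ on which $p^{D/2}u_p$ is bounded, and for every non-empty open interval $I\subset(0,\infty)$,*

$$\liminf_p\ \sup_{\sigma\in I}|\epsilon_p(u_p)-\hat\epsilon_p(u_p)|>0.$$

*(iii) If there is no trap, then $\epsilon(\nu)-\hat\epsilon(\nu)\to0$ as $\nu\to0$, uniformly over $\sigma>0$ and over all kernels $C=\varphi(P)$ with $C(e)=1$ and $\varphi\ge0$ bounded and non-decreasing.*

*In particular, if all traps are finitely generated and undistorted, then $\Delta_p\to0$ if and only if no trap is dominant.*

The hypothesis of the last sentence holds for all amenable groups and all hyperbolic groups, as section 4 will show. It also holds for groups acting properly and cocompactly on CAT(0) spaces, by the solvable subgroup theorem, the ascending chain condition and the flat torus theorem [17, chapter II.7].

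## 3. Large-$p$ analysis

We first bound the error of (5) by a quartic sum over the equivalent kernel. We then show that this sum can be large only because of a nilpotent subgroup. These two steps hold for every invariant kernel on every group. The last two subsections prove Theorem 1.

### 3.1. Error of the eigenvalue approximation

Define

$$\eta=\frac{\sum_xH(x)^4}{\nu H(e)^2},\qquad\Lambda=\frac{1+\sigma^2}{s}.$$

Since $|H(x)|\le H(e)$ and $\sum_xH(x)^2=\tau(H^2)\le H(e)$, we have

$$\eta\le H(e)/\nu=\hat\epsilon/s\le1,\qquad1\le\Lambda\le\min(1/\hat\epsilon,\ 1+\sigma^{-2}).\tag{7}$$

**Proposition 2.** *Let $0<\beta\le\log2$ and $\theta=512\,\Lambda^6\beta^{-3}\sqrt\eta$. Then*

$$e^{-\beta}(1-\theta)\le\epsilon(\nu)/\hat\epsilon(\nu)\le e^{\beta}(1+\theta).$$

*Proof.* Write $\epsilon(\nu;v)=\tau(G[\gamma/\sigma^2+v])$ for the error with an additional uniform precision $v>0$.

*Step 1: trading precision for examples.* We claim that

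$$\epsilon\big(\nu+(1+\sigma^2)v\big)\le\epsilon(\nu;v)\le\epsilon(\nu).\tag{8}$$

The second inequality is monotonicity. The first adapts the suboptimal predictor of [18]. Fix $\gamma$ and a trial function $h$ in (3) for $\phi=\delta_e$ and $\Omega=\gamma/\sigma^2+v$. Split $h=h'+h''$ with $h''=vh/\Omega$, so that

$$h_x^2/\Omega_x=\sigma^2(h'_x)^2/\gamma_x+(h''_x)^2/v.$$

Let $\gamma''$ be an independent Poisson field with mean $\nu''=(1+\sigma^2)v$. For the precisions $(\gamma+\gamma'')/\sigma^2$ use the trial function $h'+\gamma''h''/\nu''$, and average over $\gamma''$.

This trial function has mean $h$, so the first term of (3) increases by $\|h''\|^2/\nu''$. By Cauchy–Schwarz, the average of the second term is at most $\sum_x\sigma^2(h'_x)^2/\gamma_x+\sigma^2\|h''\|^2/\nu''$. Since $(1+\sigma^2)/\nu''=1/v$, the total is at most the original cost of $h$. This proves (8).

*Step 2: interpolation.* We claim that for $0<\delta<1$,

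$$\big|\epsilon\big((1-\delta)\nu;\delta w\big)-\hat\epsilon\big|\le2\delta^{-3}\sqrt\eta\ \hat\epsilon.\tag{9}$$

We follow the characteristic curves that were used heuristically in [2, 3]. Rigorous arguments along such curves appear in [8, 19].

Let examples arrive at rate $\nu$ per vertex, and let $\gamma(r)$ be the counts at time $r\in[0,1)$. Set

$$A=s^{-1}G\big[\gamma(r)/\sigma^2+(1-r)w\big],\qquad\xi_x=A_{xx}-\hat\epsilon/s,\qquad W(r)=\mathbb E\,\xi_e^2.$$

Then $W(0)=0$ and $1+\xi_x=A_{xx}+\sigma^2/s$. Monotonicity gives

$$0\preceq A\preceq\frac{H}{(1-r)\nu}\preceq\frac1{(1-r)\nu}.\tag{10}$$

Between arrivals, $\partial_rA=\nu A^2$. An arrival at $x$ lowers $A_{ee}$ by $J_x=A_{ex}^2/(1+\xi_x)$. Since $A_{ex}^2-J_x=J_x\xi_x$, we obtain (appendix A.2)

$$W'=\nu\,\mathbb E\sum_xJ_x(2\xi_e\xi_x+J_x).\tag{11}$$

Positivity of $A$ gives $J_x\le A_{ee}\le1+\xi_e$. We deduce that

$$J_x(2\xi_e\xi_x+J_x)\le2J_x(\xi_e\xi_x)_++4J_x\xi_x^2+4A_{ex}^4,\tag{12}$$

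by checking three cases:

- If $\xi_x\ge-\frac12$, then $J_x^2\le4A_{ex}^4$.
- If $\xi_x<-\frac12$ and $\xi_e\ge0$, then $2\xi_e\xi_x+J_x\le1\le4\xi_x^2$.
- If $\xi_x<-\frac12$ and $\xi_e<0$, then $J_x\le1\le4\xi_x^2$.

Now put $b_x=\xi_x/(1+\xi_x)$. This increases with $\xi_x$ and has the same sign, so $(\xi_eb_x)_++(\xi_xb_e)_+\le\xi_eb_e+\xi_xb_x$. Multiplying by $A_{ex}^2$ and using mass transport and (10), we find

$$\mathbb E\sum_xJ_x(\xi_e\xi_x)_+\le\mathbb E\sum_xJ_x\xi_x^2=\mathbb E\,\frac{\xi_e^2\,(A^2)_{ee}}{1+\xi_e}\le\frac W{(1-r)\nu}.$$

For the last term of (12), let $X^{\circ3}$ denote the entrywise cube of $X$. If $0\preceq X\preceq Y$, then $0\preceq X^{\circ3}\preceq Y^{\circ3}$ by the Schur product theorem, and so $\tau(XX^{\circ3})\le\tau(YY^{\circ3})$. With (10) this gives

$$\nu\,\mathbb E\sum_xA_{ex}^4\le(1-r)^{-4}\nu^{-3}\sum_xH(x)^4=(1-r)^{-4}\,\eta\,(\hat\epsilon/s)^2.$$

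Altogether, $W'\le6W/(1-r)+4(1-r)^{-4}\eta(\hat\epsilon/s)^2$. Multiplying by $(1-r)^6$ and integrating gives $W(1-\delta)\le\frac43\delta^{-6}\eta(\hat\epsilon/s)^2$. This implies (9).

*Step 3: moving the density.* Regard $\nu,\hat\epsilon,\eta,\Lambda$ as functions of $w$ at fixed $\sigma$. Two applications of Cauchy–Schwarz give

$$\frac{d\log\nu}{d\log w}=\frac{\sigma^2+\tau\big(C(1+wC)^{-2}\big)}s\ge\frac{\sigma^2+\hat\epsilon^2}s\ge\frac1\Lambda.$$

Let subscripts $\pm$ refer to $w_\pm=e^{\pm\beta}w$. The operator $H$ increases with $w$, while $H/w$ decreases. Hence

$$\hat\epsilon_+\ge e^{-\beta}\hat\epsilon,\quad\hat\epsilon_-\le e^\beta\hat\epsilon,\quad\eta_\pm\le16\eta,\quad\Lambda_-\le\Lambda,\quad\nu_+\ge\nu e^{\beta/(2\Lambda)},\quad\nu_-\le\nu e^{-\beta/\Lambda}.$$

Take $\delta=\beta/(4\Lambda^2)$. Then $(1-\delta)\nu_+\ge\nu$ and

$$(1-\delta)\nu_-+(1+\sigma^2)\delta w_-\le(1+\delta\Lambda)\nu_-\le\nu.$$

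Since $\epsilon$ is decreasing, (8) yields

$$\epsilon\big((1-\delta)\nu_+;\delta w_+\big)\le\epsilon(\nu)\le\epsilon\big((1-\delta)\nu_-;\delta w_-\big).$$

Applying (9) at $w_\pm$ finishes the proof. ∎

### 3.2. Nilpotent subgroups

We use two results on finite subsets of arbitrary groups. The *energy* of a set $U$ is $E(U)=\sum_gr(g)^2$, where $r(g)$ counts the pairs $x,y\in U$ with $xy=g$.

- **Balog–Szemerédi–Gowers theorem** [20, Theorem 5.2]. If $E(U)\ge|U|^3/K$, there are $U_1,U_2\subset U$ with $|U_i|\ge|U|/(12K)$ and $|U_1U_2|=O(K^8|U|)$.
- **Breuillard–Green–Tao theorem** [14, Corollary 1.7]. If $|U_1U_2|\le K|U_1|^{1/2}|U_2|^{1/2}$, then $U_1$ is covered by $O_K(1)$ right cosets of a finitely generated virtually nilpotent subgroup.

**Proposition 3.** *For each $\kappa\in(0,1]$ there is $c(\kappa)>0$ with the following property. Let $H\ne0$ be invariant, with $0\preceq H\preceq1$ and $\sum_xH(x)^4\ge\kappa H(e)^3$. Then some finitely generated virtually nilpotent subgroup $T$ satisfies*

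$$\sum_{x\in T}H(x)^2\ge c(\kappa)H(e).$$

*Proof.* Put $M=1/H(e)$ and $h(x)=MH(x)$. Then $|h|\le1$ and $\kappa M\le\sum h^4\le\sum h^2\le M$. The set $U=\{x:h(x)^2\ge\kappa/2\}$ is finite and symmetric. Its complement contributes at most $\kappa M/2$ to $\sum h^4$, so $|U|\ge\kappa M/2$.

The function $h^2$ is positive definite, so $h(x^{-1}y)^2=\langle v_x,v_y\rangle$ for some unit vectors $v_x$. For any $U'\subset U$, projecting $\sum_{x\in U'}v_x$ onto $v_e$ gives

$$\sum_{x,y\in U'}h(x^{-1}y)^2\ge\Big(\sum_{x\in U'}h(x)^2\Big)^2\ge(\kappa|U'|/2)^2.\tag{13}$$

For $U'=U$ the left side equals $\sum_gr(g)h(g)^2\le(E(U)M)^{1/2}$. Hence $E(U)\ge(\kappa/2)^5|U|^3$.

By the two theorems, a fraction of $U$ depending only on $\kappa$ lies in one right coset of a finitely generated virtually nilpotent subgroup $T$. Taking inverses, we get $U'\subset U$ inside a left coset of $T$, with $|U'|\ge cM$. For this $U'$ the left side of (13) is at most $|U'|\sum_{g\in T}h(g)^2$. Thus $\sum_{g\in T}h(g)^2\ge cM$, as claimed. ∎

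### 3.3. Graphs without a dominant trap

We begin by describing traps as bound states. Let $T$ be a subgroup whose finitely generated subgroups are all virtually nilpotent. The walk projects to the cosets $Tx$, and $Q$ induces an operator $Q_T$ on $\ell^2(T\backslash\Gamma)$.

Since $T$ is amenable, the representation on $\ell^2(T\backslash\Gamma)$ is weakly contained in the regular representation [21, Theorems F.3.5 and G.3.2]. Therefore $0\preceq Q_T\preceq1$. Moreover

$$Q^n(T):=\sum_{x\in T}Q^n(x)=\langle\delta_T,Q_T^n\delta_T\rangle=\rho^{-n}\mathbb P(X_n\in T),$$

and $Q^n(T)\ge u_n$ shows that $\|Q_T\|=1$.

By the Perron–Frobenius argument, the eigenspace of $Q_T$ for the eigenvalue $1$ is either trivial or spanned by a strictly positive unit vector $\psi$. The spectral theorem shows that $T$ is a trap exactly in the second case. We then view $\psi$ as a left $T$-invariant function on $\Gamma$, and $Q^n(T)\downarrow\psi(e)^2$.

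Expanding the square and using $Q\psi=\psi$ gives the ground state representation

$$\langle\phi,(1-Q^n)\phi\rangle=\frac12\sum_{x,y}(Q^n)_{xy}\,\psi(x)\psi(y)\Big(\frac{\phi(x)}{\psi(x)}-\frac{\phi(y)}{\psi(y)}\Big)^2,\qquad\phi\in\ell^2(\Gamma).\tag{14}$$

*Proof of Theorem 1(i) and (iii).* Suppose that one of the conclusions fails along a sequence indexed by $k$. In case (i) the kernels are $C_{p_k}$ with $p_k\to\infty$, and in case (iii) we have $\nu_k\to0$. We mostly suppress $k$, and all constants are independent of it.

*Step 1: we may assume that $\hat\epsilon\ge c$ and $\eta\ge c$.* Suppose first that $|\epsilon-\hat\epsilon|\ge2\delta$. If $\hat\epsilon<\delta$, then $\epsilon\ge2\delta$. We then decrease $\nu$ until $\hat\epsilon=\delta$, which can only increase $\epsilon$. So we may assume that $\hat\epsilon\ge\delta$ and $|\epsilon-\hat\epsilon|\ge\delta$. Now $\Lambda\le1/\delta$, and Proposition 2 with a small fixed $\beta$ forces $\eta\ge c$.

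Suppose instead that $\sigma\ge\sigma_0$ and $|\epsilon/\hat\epsilon-1|\ge\delta$. Again $\Lambda$ is bounded, so $\eta\ge c$. Then $\hat\epsilon\ge c\sigma_0^2$ by (7).

In both cases $\sum_xH(x)^4\ge\eta H(e)^3\ge cH(e)^3$. Proposition 3 provides finitely generated virtually nilpotent subgroups $T_k$ with

$$cw\le\sum_{x\in T_k}H(x)^2\le\tau(H^2)\le H(e)\le w.\tag{15}$$

In particular $w$ is bounded, since $H(e)\le1$.

*Step 2: the equivalent kernel has low energy.* We show that $\phi_k=H\delta_e/\|H\delta_e\|$ satisfies $\langle\phi_k,Q\phi_k\rangle\to1$.

In case (i), put $z=w/u_p$ and $\Theta=1+\log_+z$. As a function of the spectral variable $y=p(1-Q)$ we have $H\le\min(1,ze^{-y})$, so $yH\le\Theta$. Hence

$$\tau\big(H^2(1-Q)\big)\le\Theta w/p.\tag{16}$$

Since $u_p^{1/p}\to1$, we have $\Theta/p\to0$, and (15) gives the claim.

In case (iii), $H$ is a non-decreasing function of $Q$ with $\tau(H)\le\nu$. For fixed $q<1$ it is therefore at most $\nu/\tau(1_{Q\ge q})$ on the part $Q\le q$ of the spectrum. Thus $\tau(H^21_{Q\le q})=o(w)$, and the claim follows again from (15).

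*Step 3: there is a trap.* Define a unit vector $\psi_k\in\ell^2(T_k\backslash\Gamma)$ by letting $\psi_k(T_kx)$ be the $\ell^2$ norm of $\phi_k$ on $T_kx$. By (15), $\psi_k(T_k)^2\ge c$. Cauchy–Schwarz on each coset gives

$$\langle\psi_k,Q_{T_k}\psi_k\rangle\ge\langle\phi_k,Q\phi_k\rangle\to1.$$

Because $0\preceq Q_{T_k}\preceq1$, it follows that $\|Q_{T_k}^n\psi_k-\psi_k\|\to0$ for each fixed $n$. Consequently

$$c\le\psi_k(T_k)^2=\langle Q^n_{T_k}\delta_{T_k},\psi_k\rangle^2+o(1)\le Q^{2n}(T_k)+o(1).$$

Pass to a subsequence along which the indicators of $T_k$ converge pointwise, to the indicator of a subgroup $T$. Each finitely generated subgroup of $T$ lies in some $T_k$, so it is virtually nilpotent. The function $Q^{2n}(\cdot)$ has finite support, so $Q^{2n}(T)\ge c$ for every $n$. Thus $T$ is a trap.

This proves (iii), and it proves (i) when there is no trap. From now on we are in case (i), and $T$ is finitely generated, with dimension $D$ and bound state $\psi$. We must show that $T$ is dominant.

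*Step 4: $T_k=T$ for large $k$.* Finite generation gives $T\subset T_k$ for large $k$. Define a unit vector on $T_k\backslash\Gamma$ by

$$\Psi(T_kx)^2=\sum_{Tm\subset T_k}\psi(mx)^2.$$

Cauchy–Schwarz gives $1=\langle\psi,Q_T\psi\rangle\le\langle\Psi,Q_{T_k}\Psi\rangle\le1$, so equality holds in every application of it. That is, the vectors $(\psi(mx))_m$ and $(\psi(mxg))_m$ are proportional for all $x\in\Gamma$ and $g\in S$.

By connectedness, $\psi(mx)/\psi(x)$ depends only on $m\in T_k$. Call this ratio $\chi(m)$. The values $\psi(m^j)=\chi(m)^j\psi(e)$ are bounded over $j\in\mathbb Z$, so $\chi=1$. Hence $T_k$ lies in $\{x:\psi(x)=\psi(e)\}$, which is a fixed finite union of cosets of $T$. Since $T_k$ is itself a union of such cosets and converges pointwise to $T$, it eventually equals $T$.

*Step 5: $T$ is dominant.* Let $L_T$ be the Laplacian of a Cayley graph of $T$. Join $e$ to each generator of $T$ by a path in $\Gamma$, and translate these paths by all elements of $T$. Each edge of $\Gamma$ is used a bounded number of times. The function $\psi$ is bounded below on the paths and constant on $T$. So (14) with $n=1$ implies

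$$\langle\phi|_T,L_T\,\phi|_T\rangle\le K\langle\phi,(1-Q)\phi\rangle.\tag{17}$$

Take $\phi=H\delta_e$. Then $\phi|_T=H_T\delta_e$, where the compression $H_T$ of $H$ to $\ell^2(T)$ is $T$-invariant and satisfies $0\preceq H_T\preceq1$.

Let $\Pi$ be the spectral projection of $L_T$ onto $[0,\lambda]$. By Varopoulos's theorem, return probabilities on $T$ are $O(n^{-D/2})$ [16, section 14], so $\Pi(e)\le K\lambda^{D/2}$. The trace property on $T$ gives $\|\Pi H_T\delta_e\|^2\le\Pi(e)$. The remaining part of $\phi|_T$ is controlled by (16) and (17). With (15) we obtain

$$cw\le\|\phi|_T\|^2\le K\lambda^{D/2}+\frac{K\Theta w}{p\lambda}.$$

Choosing $\lambda$ to be a large constant times $\Theta/p$ gives $w\le K(\Theta/p)^{D/2}$.

Finally, $\|H\|\le z$, so (15) gives $cw\le\tau(H^2)\le zw$ and hence $z\ge c$. Therefore

$$p^{D/2}u_p=p^{D/2}w/z\le K(1+\log_+z)^{D/2}/z$$

is bounded along our sequence. So $T$ is dominant, contrary to the hypothesis. ∎

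### 3.4. Graphs with a dominant trap

*Proof of Theorem 1(ii).* We first show that the walk spreads at most diffusively along the trap $T$. The argument is a form of Ball's Markov type inequality [22].

Since $T$ is undistorted, $n(R)=|T\cap B_R|\asymp R^D$. For an integer $R\ge2$ let $\phi(x)=\psi(x)(1-|x|/R)_+$. Each coset $Tx$ meets $B_R$ in at most $n(2R)$ points, so (14) gives

$$\langle\phi,(1-Q)\phi\rangle\le\frac1{2R^2}\sum_{x\in B_R}\psi(x)^2\le\frac{n(2R)}{2R^2}.$$

In (14) for $Q^p$, keep only the pairs $x\in T\cap B_{R/2}$ and $y=xg$ with $g\in T\setminus B_{2R}$. This gives

$$\langle\phi,(1-Q^p)\phi\rangle\ge\tfrac18\,\psi(e)^2\,n(R/2)\sum_{g\in T\setminus B_{2R}}Q^p(g).$$

Since $1-Q^p\preceq p(1-Q)$, the last sum is at most $Kp/R^2$. Take $R$ to be a large constant times $\sqrt p$. Because $Q^p(T)\ge\psi(e)^2$, the function $Q^p(\cdot)$ then has mass at least $\psi(e)^2/2$ on a set of at most $Kp^{D/2}$ points. Hölder's inequality yields

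$$u_p\sum_xC_p(x)^4=u_p^{-3}\sum_xQ^p(x)^4\ge c\,(p^{D/2}u_p)^{-3}.\tag{18}$$

The right side is bounded below along the given sequence.

Now put $C=C_p$, $\nu=u_p=1/\|C\|$ and $t=\sigma^{-2}\le1$. In appendix A.3 we show that

$$\epsilon-\hat\epsilon=t^4\nu^2\sum_{x,y}C_{ex}C_{xy}^3C_{ye}+O(t^5),\tag{19}$$

with an absolute constant in the error term. The leading term is the first crossing diagram, familiar from free probability [23].

Write $C_{xy}^3=\langle v_x,v_y\rangle$ with unit vectors $v_x$, and project $\sum_xC(x)v_x$ onto $v_e$. This shows that the coefficient of $t^4$ is at least $(\nu\sum_xC(x)^4)^2$. By (18), there is therefore a fixed large $\sigma$ at which $\epsilon-\hat\epsilon\ge c$ along the whole sequence.

Both $\epsilon$ and $\hat\epsilon$ extend to holomorphic functions of $\sigma^2$ on the right half plane, bounded by $1$ (appendix A.3). Suppose that their difference tended to zero on $I$ along a subsequence. By Vitali's theorem it would then tend to zero at every $\sigma>0$, which is a contradiction. ∎

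## 4. Results

### 4.1. Amenable groups

**Corollary 4.** *On an infinite amenable Cayley graph, $\Delta_p\to0$ if the volume growth is not polynomial. If it is polynomial, then $\liminf_p\Delta_p>0$.*

*Proof.* Here $\rho=1$ by Kesten's theorem [16]. A bound state is then a square-summable harmonic function on the connected coset graph, so it is constant by the maximum principle. Thus every trap has finite index. It is therefore finitely generated and undistorted, and its existence makes $\Gamma$ virtually nilpotent, hence of polynomial growth. For all other amenable groups Theorem 1(i) applies.

If the growth is polynomial, $\Gamma$ is virtually nilpotent by Gromov's theorem [24], so it is itself a trap. Varopoulos's bound gives $u_p=O(p^{-D/2})$, and Theorem 1(ii) applies along all $p$. ∎

The eigenvalue approximation thus keeps a finite error on every lattice $\mathbb Z^d$ and on the Heisenberg group. It becomes exact on lamplighter groups and on all groups of intermediate growth.

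### 4.2. Random regular graphs and hyperbolic groups

Random $d$-regular graphs with $d\ge3$ converge locally to the $d$-regular tree. This is the Cayley graph of a free product of $d$ copies of $\mathbb Z/2$, which is a non-elementary hyperbolic group.

**Corollary 5.** *On every Cayley graph of a non-elementary hyperbolic group, $\Delta_p\to0$. For fixed $\alpha,\sigma>0$ the true learning curve satisfies $\epsilon_p(\alpha u_p)\to E$, where $u_p\sim cp^{-3/2}$ and $E$ is the unique positive solution of*

$$E=\frac2{\sqrt\pi}\int_0^\infty\frac{y^{1/2}\,dy}{e^y+\alpha/(\sigma^2+E)}.\tag{20}$$

*Proof.* The asymptotics of $u_p$ is Gouëzel's local limit theorem [25]. An amenable subgroup $T$ of a hyperbolic group is finite or virtually cyclic, and it is undistorted [26]. Hence $Q^n(T)\le|T\cap B_n|\,u_n=O(n^{-1/2})$. There is no trap, so Theorem 1(i) applies.

Under the probability measure $\tau(C_p\,\cdot\,)$ on the spectrum, the $j$-th moment of $Q^p$ is $u_{(j+1)p}/u_p$, which tends to $(j+1)^{-3/2}$. So $Q^p$ converges in law to $e^{-Y}$, where $Y$ has the Gamma distribution of shape $3/2$.

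With $z=w/u_p=\alpha/(\sigma^2+\hat\epsilon_p)$, equation (5) says that $\hat\epsilon_p$ is the mean of $(1+zQ^p)^{-1}$. This mean converges locally uniformly in $z$, so every limit point of $\hat\epsilon_p$ solves (20). Uniqueness follows as it did for (5). ∎

This proves that the large-$p$ scaling obtained in [13] from the eigenvalue approximation holds for the true learning curve on random regular graphs. The deviations from (1) on these graphs are effects of finite $p$. The limit curve (20) is the same for every degree, every $a$ and every non-elementary hyperbolic group.

### 4.3. Randomly superposed lattices

Consider a network with two layers on the same vertex set. Each layer is a large $d$-dimensional torus, and the second is relabelled by a uniformly random permutation. Exploring a ball of fixed radius reveals boundedly many values of the permutation, and these land far apart with high probability. The local limit is therefore the standard Cayley graph of the free product $\mathbb Z^d*\mathbb Z^d$, which is non-amenable for every $d\ge1$.

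**Corollary 6.** *On $\mathbb Z^d*\mathbb Z^d$, $\Delta_p\to0$ if $d\le4$, and $\liminf_p\Delta_p>0$ if $d\ge5$.*

*Proof.* By the Kurosh subgroup theorem, an amenable subgroup is cyclic or conjugate into one of the factors. Cyclic subgroups are undistorted. On a non-amenable group $\sum_nu_n<\infty$ [16, Theorem 7.8], and $u_n$ is decreasing, so $nu_n\to0$. Hence cyclic subgroups are not traps.

The existence of a bound state is invariant under conjugation, and $Q^n(T)$ increases with $T$. So there is a trap if and only if the first factor $T=\mathbb Z^d$ is one. Its cosets are represented by the reduced words $x_1\cdots x_j$, $j\ge0$, that begin in the second factor. Let $P_0$ be the non-lazy walk and $\rho_0$ its norm. Let $h_d(x)$ be the probability that simple random walk on $\mathbb Z^d$, started at $x$, ever visits $0$.

Suppose that $\psi$ is a bound state, and let $t_T$ be the hitting time of $T$ for the non-lazy walk. Then

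$$\psi(x)=\psi(e)\,\mathbb E_x\big[\rho_0^{-t_T};\,t_T<\infty\big].$$

Indeed, the right side is at most $\psi$ by optional stopping. The difference is square-summable, vanishes on $T$ and solves the eigenvalue equation elsewhere. If it were non-zero, it would have Rayleigh quotient $\rho_0$ and so be a multiple of $\psi$, which is impossible.

To reach $T$ from $x_1\cdots x_j$, the walk must visit each prefix of this word. Therefore $\psi(x_1\cdots x_j)=\psi(e)\prod_if(x_i)$. By symmetry, the function $f\ge0$ on $\mathbb Z^d$ is the same for both factors, and $f(0)=1$.

Let $m$ be the average of $f$ over the neighbours of $0$. The eigenvalue equation at $e$ gives $\rho_0=(1+m)/2$. The equation at $x_1$ then says that $f$ is harmonic away from $0$, so $f\ge h_d$. For $d\le4$ the function $h_d$ is not square-summable. Hence there is no trap, and Theorem 1(i) applies.

For $d\ge5$, the same computation shows that $\prod_ih_d(x_i)$ is a positive eigenfunction on the coset graph. Its squared norm is $\sum_{j\ge0}b^j$, where $b=\sum_{x\ne0}h_d(x)^2$. Since $h_d$ is bounded by the lattice Green function, Parseval's identity gives

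$$1+b\le I_d:=\int_{[-\pi,\pi]^d}\Big(1-\frac1d\sum_{i=1}^d\cos k_i\Big)^{-2}\frac{dk}{(2\pi)^d}.$$

Jensen's inequality, applied to the averages that omit one coordinate, shows that $I_d$ is non-increasing in $d$. The standard lattice integral $I_5$ equals $1.93\ldots$ (see [27]), so $b<1$. A positive square-summable eigenfunction belongs to the top of the spectrum. Thus $T$ is an undistorted trap of dimension $d$.

Finally, Cartwright's theorem states that $P_0^{2n}(e)\sim c\rho_0^{2n}n^{-d/2}$ for $d\ge5$ [15], [16, section 17.B]. The number $u_p$ is a binomial average of the quantities $\rho_0^{-n}P_0^n(e)$, so $u_p=O(p^{-d/2})$. Theorem 1(ii) now applies along all $p$. ∎

In this family, raising the dimension of the layers destroys the approximation. For $d\ge5$ the long-range kernel concentrates around individual lattices, and the fluctuations of a finite-dimensional problem survive.

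## 5. Conclusions

We have shown that on a Cayley graph the eigenvalue approximation can fail at large lengthscales only if the random walk is bound to a subgroup that is locally of polynomial growth. For amenable, hyperbolic and CAT(0) groups we obtained a necessary and sufficient condition. No assumption was made on the eigenfunctions, and the convergence is uniform down to zero noise. On random regular graphs, the matrix-valued equations of [11] can be replaced for large $p$ by the scalar equation (20).

Several questions remain open. Theorem 1 does not classify groups with infinitely generated or distorted traps. It gives no rate of convergence, because the constants in [14] are not effective. For finite graphs we took $V\to\infty$ before $p\to\infty$. Finally, the irregular ensembles of [11] are not covered. There, rare regions of low degree may play the role of traps, and it would be interesting to know whether local normalisation removes their effect.

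## Appendix A. Details of the analysis

### A.1. Finite graphs

Fix $p$ and $\sigma$. Consider graphs of bounded degree that converge locally to the Cayley graph, with $N$ uniformly drawn examples and $N/V\to\nu$. Under either normalisation of [11], the kernels have range $p$ and uniformly bounded norm, and their entries converge locally.

Replacing $\gamma$ by $\min(\gamma,M)$ changes the posterior covariance by a matrix of rank at most $N/M$ and norm at most $\|C\|$. The error per vertex therefore changes by $O(1/M)$.

For bounded $\Omega$ we have

$$G[\Omega]=C-C\Omega^{1/2}(1+\Omega^{1/2}C\Omega^{1/2})^{-1}\Omega^{1/2}C.$$

The inverse can be approximated uniformly by polynomials, whose entries depend only on bounded neighbourhoods. The counts in such a neighbourhood converge to independent Poisson variables. So the truncated errors converge to their infinite-volume analogue. By (3), this decreases to (4) as $M\to\infty$.

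### A.2. Deriving equation (11)

First allow arrivals only in a finite set $F$. The process then has a finite jump rate and a smooth drift, so

$$W(r)=\nu\int_0^r\mathbb E\Big[2\xi_e\sum_xA_{ex}^2+\sum_{x\in F}\big(J_x^2-2\xi_eJ_x\big)\Big]dr'.$$

As $F\uparrow\Gamma$, formula (3) shows that the operators $A$ decrease to their infinite-volume values, and hence converge strongly. The row $A_{e\,\cdot}$ therefore converges in $\ell^2$, and each $\xi_x$ converges. Since $\|A\|\le\|C\|/s$ and $1+\xi_x\ge\sigma^2/s$, dominated convergence gives the integrated form of (11). This is all that section 3.1 uses.

### A.3. Deriving equation (19)

Here $C$ has non-negative entries and $\nu\|C\|=1$. Put $c_j=\nu^j\tau(C^{j+1})\in[0,1]$.

With examples restricted to a finite set $F$, the posterior variance at $e$ is $\langle\zeta,(1+tX)^{-1}\zeta\rangle$. Here $\zeta=C^{1/2}\delta_e$ is a unit vector and $X=C^{1/2}\gamma1_FC^{1/2}\succeq0$. We expand to fourth order, average, and let $F\uparrow\Gamma$ by monotone convergence. This gives

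$$\Big|\epsilon-\sum_{j=0}^4(-t)^jm_j\Big|\le t^5m_5,\qquad m_j=\sum_\pi\nu^{|\pi|}\sum_xC_{ex_1}C_{x_1x_2}\cdots C_{x_je}.$$

The outer sum is over partitions $\pi$ of $\{1,\dots,j\}$. The inner sum is over $(x_1,\dots,x_j)$ that are constant on the blocks of $\pi$.

Each partition defines a multigraph on the root and the blocks. It is traced by a closed walk using each edge once, so it has no bridge. It can therefore be built from the root by successively attaching paths or cycles (an ear decomposition). Summing over the $i$ new vertices of the last such piece gives an entry of $C^{i+1}$, which is at most $\|C\|^i$. By induction each partition contributes at most $1$, so $m_5\le52$.

Listing the partitions for $j\le4$ gives $m_0=1$ and

$$m_1=c_1,\qquad m_2=c_1+c_2,\qquad m_3=c_1+c_1^2+2c_2+c_3,$$

$$m_4=c_1+3c_1^2+3c_2+3c_1c_2+3c_3+c_4+\nu^2\sum_{x,y}C_{ex}C_{xy}^3C_{ye}.$$

The last term comes from the partition $\{1,3\},\{2,4\}$. On the other hand, (5) gives

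$$\hat\epsilon=\sum_{j=0}^4c_j\Big(\frac{-t}{1+t\hat\epsilon}\Big)^j+O(t^5).$$

Substituting this repeatedly into itself reproduces the same coefficients, except for the last term of $m_4$. All constants are absolute, because $c_j$, $\hat\epsilon$ and $t$ lie in $[0,1]$. This proves (19).

It remains to continue both functions to $\operatorname{Re}\sigma^2>0$. On that half plane $\mathbb E\langle\zeta,(1+X/\sigma^2)^{-1}\zeta\rangle$ is holomorphic and bounded by $1$. On the positive axis it converges to $\epsilon$ as $F\uparrow\Gamma$.

For $\hat\epsilon$, put $g_0=1$ and

$$g_{j+1}=\tau\Big(C\big(1+\nu C/(\sigma^2+g_j)\big)^{-1}\Big).$$

By induction each $g_j$ is holomorphic, with $\operatorname{Re}g_j\ge0$ and $|g_j|\le1$. On the positive axis the $g_j$ decrease to $\hat\epsilon$. Vitali's theorem now gives both extensions.
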